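\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\p}{\varphi}

\title{A Short Proof of Convergence\\ for the Continuous Gauss-Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Airapetyan, Ramm and
Smirnova for the continuous regularized Gauss-Newton method. The equation is
cut off outside a shrinking ball, and one integration shows that the cut-off
never acts. This yields global existence, confinement and the convergence
rate together, with the original constants. The original proof uses a bound
on the initial error which is missing from the statement of the theorem. A
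weaker bound is assumed here, and an example in the plane shows that the
statement is false if the bound is omitted.
\end{abstract}

\section{Introduction}

Consider the equation
\begin{equation}\label{eq}
\p(x)=0,
\end{equation}
where $\p$ is a nonlinear map from a real Hilbert space $H_1$ to a real
Hilbert space $H_2$. Write $\p'$ for its Fr\'echet derivative, put
$T(x):=\p'(x)^*\p'(x)$, and let $B(x,R)$ be the closed ball with center $x$
and radius $R$. The standing assumption is this.

\medskip\noindent
{\bf Condition A}: A solution $\hat x$ of (\ref{eq}) is fixed. Other
solutions may exist.
\medskip

A Gauss-Newton step requires the inverse of $T(x)$, which in ill-posed
problems is unbounded or does not exist. Bakushinskii \cite{B} therefore used
the regularized step
\begin{equation}\label{G}
G(x,a):=x-[T(x)+aI]^{-1}[\p'(x)^*\p(x)+a(x-x_0)],\qquad a>0,
\end{equation}
where $x_0$ is an initial guess, and studied the iterations
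$x_{k+1}=G(x_k,\alpha_k)$ with $\alpha_k\to0$. Following Gavurin's treatment
of Newton's method \cite{Ga}, Airapetyan, Ramm and Smirnova \cite{ARS} passed
to continuous time:
\begin{equation}\label{flow}
\dot x(t)=-x(t)+G(x(t),\alpha(t)),\qquad x(0)=x_0.
\end{equation}
Their main result \cite[Theorem 2.3]{ARS} asserts that, under a source
condition on $\hat x-x_0$, the solution exists for all time, remains in a
given ball, and satisfies $\|x(t)-\hat x\|=O(\alpha(t))$.

The proof in \cite{ARS} derives a Riccati inequality for
$\|x(t)-\hat x\|/\alpha(t)$ up to the first exit from the ball. It then
applies a comparison theorem, solves the Riccati equation, and finally shows
that the local solution is global. This scheme was made general in
\cite{ARS2}, and a shorter derivation of the inequality is sketched in
\cite[Section 5]{R1}. The lemmas of \cite{HR} and \cite{R2} make the explicit
Riccati solution unnecessary. With all these improvements the proof still
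needs a nonlinear differential inequality for the error, a comparison lemma
for that inequality, and a continuation argument. Further results on flows of
this type are in \cite{KNR,K}, whose proofs are not examined here.

The purpose of this note is to remove all three of these steps. Only the
estimate for a single step (\ref{G}) is kept. After a cut-off, that estimate
holds on the whole space and its right-hand side does not involve the
unknown. It can therefore simply be integrated, and the only fact needed
about differential equations is Picard's theorem for a globally Lipschitz
field.

The ingredients are known. The one-step estimate goes back to \cite{B} and is
used in \cite{ARS}; it is arranged below much as in \cite[Section 5]{R1}. The
factor $e^t$ is used for linear equations in \cite[Theorem 3.2]{R1}, and in
\cite{R2} as a way to reach the differential inequality. Cutting off an
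equation outside the region where the solution is expected is the standard
device of the methods of upper and lower solutions and of solution tubes, see
\cite{F}. The contribution here is their combination into a direct proof,
together with a correction to the statement of the theorem.

Section 2 states the theorem and explains the correction. Section 3 contains
the complete proof. Section 4, which the proof does not use, gives the example
showing that a correction is unavoidable.

\section{Regularization Function and Convergence Theorem}

The admissible functions $\alpha$ are those of \cite{ARS}.

\begin{definition}
A \emph{convergence rate function} is a positive $\alpha\in C^1[0,\infty)$
which decreases to zero and for which $\dot\alpha/\alpha$ is nondecreasing.
For such a function put $\gamma:=-\dot\alpha(0)/\alpha(0)$.
\end{definition}

\begin{remark}
In \cite{ARS} the monotonicity of $\dot\alpha/\alpha$ is also described as
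concavity of $\ln\alpha$; convexity is meant. It is used below only through
the inequality
\begin{equation}\label{rate}
\dot\alpha(t)\ge-\gamma\alpha(t),\qquad t\ge0 .
\end{equation}
\end{remark}

\begin{theorem}\label{main}
Suppose that Condition A holds and that $\alpha$ is a convergence rate
function. Let $R,N_1,N_2>0$ and $v\in H_1$, and put
\[
N:=N_1N_2,\qquad c:=1-2N\|v\|-\gamma,\qquad D:=c^2-2N\|v\|.
\]
Assume that
\begin{description}
\item[(i)] $\p$ is twice Fr\'echet differentiable in $B(\hat x,R)$, with
$\|\p'\|\le N_1$ and $\|\p''\|\le N_2$ there, and $c\,\alpha(0)/N\le R$;
\item[(ii)] $x_0\in B(\hat x,R)$ and $\hat x-x_0=T(\hat x)v$;
\item[(iii)] $c>0$ and $D>0$;
\item[(iv)] $N\|x_0-\hat x\|\le(c+\sqrt D)\,\alpha(0)$.
\end{description}
Then problem (\ref{flow}) has exactly one solution
$x:[0,\infty)\to B(\hat x,R)$, and for all $t\ge0$
\begin{equation}\label{concl}
\|x(t)-\hat x\|\le\rho\,\alpha(t),\qquad\text{where}\quad
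\rho:=\max\Bigl\{\frac cN,\ \frac{\|x_0-\hat x\|}{\alpha(0)}\Bigr\}.
\end{equation}
\end{theorem}

\begin{remark}\label{corr}
Conditions (i)--(iii) are the hypotheses printed in \cite[Theorem 2.3]{ARS}.
The proof given there also uses the inequality
\begin{equation}\label{used}
N\|x_0-\hat x\|<c\,\alpha(0),
\end{equation}
written as $w(0)<C_2/(2C_1)$ and attributed to (i). But (i) and (ii) only say
that $c\,\alpha(0)/N$ and $\|x_0-\hat x\|$ are both at most $R$. Section 4
shows that under (i)--(iii) alone the solution may leave the ball and fail to
converge to $\hat x$.

Condition (iv) is weaker than (\ref{used}), and under (\ref{used}) the
constant $\rho=c/N$ is the one obtained in \cite{ARS}. Thus
Theorem~\ref{main} covers every case to which the original proof applies.
Moreover, (iv) follows from (ii) if $c\,\alpha(0)/N=R$. This equality can
always be arranged by multiplying $\alpha$ by a constant, which does not
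change $c$. So (iv) restricts only the scale of $\alpha$, and excludes no
operator, ball or initial point allowed by (i)--(iii).
\end{remark}

\section{Proof of Theorem 2.3}

Lemma~\ref{step} shows that the step $G(\cdot,a)$ shrinks the ball of radius
$\rho a$ by the factor $1-\gamma$. We then project the argument of $G$ onto
this ball, solve the resulting equation by Picard's theorem, and check that
the projection never moves the solution.

Translate so that $\hat x=0$, and write $B:=B(0,R)$. By the definition of
$\rho$, conditions (i) and (ii) give $\|x_0\|\le\rho\alpha(0)\le R$.
Condition (iv) gives $0\le N\rho-c\le\sqrt D$, which after squaring reads
\begin{equation}\label{rho}
\tfrac12N\rho^2+\|v\|\le c\rho .
\end{equation}

\begin{lemma}\label{step}
The map $G$ is Lipschitz on $B\times[a_0,a_1]$ whenever $0<a_0\le a_1$. If
$0<a\le\alpha(0)$ and $\|x\|\le\rho a$, then
$\|G(x,a)\|\le(1-\gamma)\rho a$.
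\end{lemma}

\begin{proof}
For $x\in B$ put $A:=\p'(x)$ and $M:=[T(x)+aI]^{-1}$. Since $T(x)$ is
selfadjoint and nonnegative, $0\le aM\le I$. Hence $aM$ and $MT(x)=I-aM$ have
norm at most $1$.

By (i), $\p$ and $\p'$ are bounded on $B$ and Lipschitz with constants $N_1$
and $N_2$, so $T$ is Lipschitz with constant $2N$. The identity
$M_1-M_2=M_1(M_2^{-1}-M_1^{-1})M_2$ shows that $M$ is Lipschitz on
$B\times[a_0,a_1]$. So is $G$, being built from bounded Lipschitz maps by
sums and products.

Substituting $x_0=-T(0)v$ in (\ref{G}) gives
\[
G(x,a)=MA^*[Ax-\p(x)]+aM[T(x)-T(0)]v-aMT(x)v .
\]
As $\p(0)=0$, the vector $Ax-\p(x)=\int_0^1[\p'(x)-\p'(sx)]x\,ds$ has norm at
most $N_2\|x\|^2/2$. If $\|x\|\le\rho a$ and $a\le\alpha(0)$, then $x\in B$,
and by (\ref{rho})
\[
\|G(x,a)\|\le a\bigl(\tfrac12N\rho^2+2N\|v\|\rho+\|v\|\bigr)
\le(c+2N\|v\|)\rho a=(1-\gamma)\rho a .\qedhere
\]
\end{proof}

The next statement is the classical theorem of Picard, see
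\cite[\S1]{D}.

\begin{lemma}\label{picard}
Let $f:[0,\infty)\times H_1\to H_1$ be continuous, and Lipschitz in $x\in H_1$
uniformly for $t$ in each bounded interval. Then the problem $\dot x=f(t,x)$,
$x(0)=x_0$, has exactly one $C^1$ solution on $[0,\infty)$.
\end{lemma}

To prove the theorem, put $r(t):=\rho\alpha(t)$ and
\[
P_tx:=\frac{r(t)\,x}{\max\{r(t),\|x\|\}},\qquad
g(t,x):=G(P_tx,\alpha(t)).
\]
The map $P_t$ is the nearest-point projection onto $B(0,r(t))\subset B$, so it
is $1$-Lipschitz, and $P_tx$ is continuous in $(t,x)$. By Lemmas~\ref{step}
and~\ref{picard}, the problem
\begin{equation}\label{cut}
\dot x=-x+g(t,x),\qquad x(0)=x_0,
\end{equation}
has a solution on $[0,\infty)$. By Lemma~\ref{step} and (\ref{rate}),
\[
\|g(t,x)\|\le(1-\gamma)r(t)\le r(t)+\dot r(t)
\qquad\text{for \emph{every} }x\in H_1 .
\]
Multiplying (\ref{cut}) by $e^t$ and integrating, we get
\begin{align*}
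e^t\|x(t)\|&=\Bigl\|x_0+\int_0^te^sg(s,x(s))\,ds\Bigr\|\\
&\le r(0)+\int_0^te^s\bigl(r(s)+\dot r(s)\bigr)\,ds=e^tr(t).
\end{align*}
Thus $\|x(t)\|\le r(t)\le R$ and $P_tx(t)=x(t)$. So $x$ solves (\ref{flow}),
stays in $B$ and satisfies (\ref{concl}).

Finally, every solution of (\ref{flow}) with values in $B$ solves (\ref{cut})
with $P_t$ replaced by the projection onto $B$. By Lemma~\ref{picard} that
problem has only one solution. Theorem~\ref{main} is proved. \qed

\section{A Counterexample}

The following example shows that condition (iv) cannot be deleted. The idea
is that for very small $\alpha$ the solution follows the unregularized Newton
flow, which may lead to another zero of $\p$.

Let $H_1=H_2=\mathbb R^2$, $x=(\xi,\eta)$, $\delta=10^{-3}$, and
\[
\p(x):=(\xi,\ \delta pm),\qquad p:=\xi+\eta,\qquad m:=2\xi+\eta-2 .
\]
Then
\[
\p'(x)=\begin{pmatrix}1&0\\ \delta(m+2p)&\delta(m+p)\end{pmatrix}.
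\]
Take $\hat x=(0,0)$, $x_0=(1,0)$, $v=(-1,1)$ and $R=3/2$. Let $\alpha(t)$ be
either $\varepsilon e^{-t/2}$ or $2\varepsilon/(t+2)$, with
$0<\varepsilon\le0.04$. In both cases $\alpha(0)=\varepsilon$ and
$\gamma=1/2$.

First we check (i)--(iii). One has $\p'(0)v=(-1,0)$, so
$T(0)v=(-1,0)=\hat x-x_0$ and (ii) holds. The Hessian of $pm$ is the constant
matrix $\left(\begin{smallmatrix}4&3\\3&2\end{smallmatrix}\right)$, of norm
less than $7$, and the gradient of $pm$ has norm less than $14$ on $B(0,R)$.
Hence one may take $N_1=2$ and $N_2=7\delta$, so that $N=0.014$. Then
$2N\|v\|<0.04$ and $0.46<c<0.5$. It follows that $D>0$ and
$c\,\alpha(0)/N<3/2$, which gives (iii) and (i).

Now we follow the solution of (\ref{flow}). The point $x_0$ lies in the
interior of the compact parallelogram
\[
Q:=\{x:\ |\xi|\le5/4,\ |m|\le1/4\}.
\]
On $Q$ one has $p=m+2-\xi\ge1/2$ and $\det\p'=\delta(m+p)\ge\delta/4$. So
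formula (\ref{G}) defines a smooth map on a neighborhood of $Q\times[0,1]$,
and $G(x,0)-x=-\p'(x)^{-1}\p(x)$. By compactness there is a constant $C$,
independent of $\varepsilon$, such that
\[
\|\p'(x)[G(x,a)-x]+\p(x)\|\le Ca,\qquad x\in Q,\quad 0\le a\le1 .
\]
As long as the solution stays in $Q$, the residual $y(t):=\p(x(t))$ therefore
satisfies $\|\dot y+y\|\le C\varepsilon$. Since $y(0)=(1,0)$, integration
gives $\|y(t)-(e^{-t},0)\|\le C\varepsilon$, and hence
\begin{equation}\label{near}
|\xi(t)-e^{-t}|\le C\varepsilon,\qquad |m(t)|\le2C\varepsilon/\delta .
\end{equation}
Choose $\varepsilon$ so small that both right-hand sides are at most $1/10$.
Then the solution cannot reach the boundary of $Q$. It therefore exists and
satisfies (\ref{near}) for all $t\ge0$. Consequently
\[
\|x(t)-\hat x\|\ge\eta(t)=m(t)+2-2\xi(t)\ge1.7-2e^{-t}.
\]
The solution leaves $B(\hat x,3/2)$ and does not tend to $\hat x$, although
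(i)--(iii) hold.

\end{document}
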